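# Memory Scaffolds of Subquadratic Width for Polynomial-Size Label Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory scaffold of MESH sends each $k$-hot state of $N_L$ label neurons through $N_H$ sign neurons and recovers it by a linear map followed by Top-$k$. The narrowest networks known to do this for *every* state have width of order $k^2$ when $N_L$ is a fixed power of $k$, at least $k^2$. For $N_L\gg k^3$, quadratic width is known to be necessary for linear codes and for disjunct matrices. We show that it is not necessary for sign neurons. For each fixed integer $q$, large $k$ and $N_L\le k^q$, we construct a scaffold with $N_H\le k^{2-1/(2000q)}$ that corrects any $k$ flipped hidden bits and uses synapses of $O(\log k)$ bits.

Precision of this order is needed. If $N_L\ge k^3$ and each hidden neuron has at most $R$ distinct incoming weights, then a scaffold that corrects one flipped bit has $N_H=\Omega(k^2/(R\log^2k))$. If $N_L\ge k^6$ and the forward weights are Gaussian, as in MESH, then with high probability such a scaffold has $N_H=\Omega(k^2/\log^2k)$, however its return weights are learned.

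## 1. Introduction

Sharma, Chandra and Fiete (2022) build a content-addressable memory, MESH, on a small network with very many prescribed attractors. This *memory scaffold* alternates between a label state $l\in\{0,1\}^{N_L}$ with $k$ ones and a hidden state $h\in\{\pm1\}^{N_H}$:

$$h=\operatorname{sgn}(W_{HL}\,l),\qquad l=\text{Top-}k\,(W_{LH}\,h).\tag{1}$$

They take $W_{HL}$ Gaussian and $W_{LH}$ Hebbian, and estimate that $O(k)$ hidden neurons stabilize all $\binom{N_L}{k}$ states. Their calculation omits the sign nonlinearity and tolerates a fixed error rate, so it does not settle the width needed when no state may fail.

Here we ask what the architecture (1) can achieve when both weight matrices may be designed. The natural guess is $k^2$. Code vectors in $N_H$ dimensions overlap by about $N_H^{-1/2}$, so about $\sqrt{N_H}$ well-chosen labels can together impersonate another label.

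We prove that this guess is wrong by a power of $k$ whenever $N_L$ is polynomial in $k$. The construction uses the fact that a few sign neurons with fine-grained weights can pick out a handful of stray inputs while one large group of inputs is active. This lets very many groups share the same hidden neurons. We also prove that the guess is a valid lower bound, up to logarithms, for error-correcting scaffolds with enough labels and with few-valued or Gaussian forward weights.

Section 2 reviews related codes, and Section 3 states the main result. Sections 4 and 5 describe the two components of the construction, and Section 6 gives the lower bounds. Proofs are in the Appendix.

## 2. Existing Single-Layer Codes Are Quadratic in $k$

Superimposed codes give scaffolds directly. Each hidden neuron computes the OR of a pool of labels, and each label counts its active pools. The codes of Kautz and Singleton (1964) have width $O(q^2k^2)$ for $N_L=k^q$. For $N_L\ge k^3$, the disjunctness behind this decoder forces width $\Omega(k^2\log N_L/\log k)$ (D'yachkov and Rykov, 1982).

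Linear codes behave alike. Garg, Kleinberg and Peng (2026) consider a linear encoder, a linear or thresholded readout, and all inputs with at most $k$ active features. They show that width $O(k^2\log N_L)$ suffices and that, for $N_L\gg k^3$, width $\Omega(k^2\log(N_L/k)/\log k)$ is required.

Narrower codes are known when one half of (1) is dropped:

- If the hidden state may be an arbitrary real function of $l$, then $2k$ dimensions suffice (Wang et al., 2026), and $O(k\log N_L)$ dimensions allow a nearly optimal margin (Bangachev et al., 2026).
- If the decoder is arbitrary, then $O(k^{3/2}\log(N_L/k))$ sign neurons suffice (Acharya, Bhattacharyya and Kamath, 2017).

Other threshold networks stabilize different sets of states, such as expander codewords (Chaudhuri and Fiete, 2019) or an arbitrary list of vectors (Melkman et al., 2020). We know of no earlier network of the form (1) with width $o(k^2)$ for $N_L\ge k^2$.

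## 3. A Designed Scaffold Breaks the Quadratic Barrier

We identify a $k$-hot state $l$ with its support $S$. The pair $(W_{HL},W_{LH})$ is a **scaffold** if, for every $S$, the entries of $W_{LH}\operatorname{sgn}(W_{HL}l)$ on $S$ strictly exceed all the other entries. It **corrects $r$ errors** if this remains true after any $r$ or fewer hidden bits are flipped.

**Theorem 3.1.** *Fix a positive integer $q$. For all sufficiently large $k$ and all $k<N_L\le k^q$, there is a scaffold with*

$$N_H\le k^{\,2-1/(2000q)}$$

*that corrects $k$ errors. Its weights are integers of magnitude at most $k^{C}$, where $C$ depends only on $q$. If the hidden bits are flipped independently with any fixed probability $p<1/2$, each state is recovered in one step with probability $1-o(1)$, uniformly over states.*

The network is exactly (1), with no biases or extra layers. We have not optimized the constant 2000.

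Throughout the construction, constants may depend on $q$, and $\tilde O$ hides a constant power of $\log k$. A **gate** is an indicator $\mathbb 1[\langle w,l\rangle\ge\vartheta]$, where $\vartheta$ and the entries of $w$ are integers of magnitude $k^{O(1)}$. Each gate will become one hidden neuron. Our task is to approximate every bit $l_i$ by a combination of a common set of gates, with small coefficients.

## 4. Sieves Let Many Groups Share Hidden Neurons

### 4.1 The sieve

Fix a constant $c$. Let a set $Z$ of labels be partitioned into groups. Given $S$, the *load* of a group is the number of its members in $S$. A group is *heavy* if its load exceeds $c$, and *light* otherwise. We call $S$ *tame* for $Z$ if it meets at most $c$ groups, at most one of which is heavy.

**Lemma 4.1 (Sieve).** *Suppose there are $k^{O(1)}$ labels, and let $w:Z\to\{\pm1\}$. There is a random function $\Phi$, always a sum of $\tilde O(1)$ gates with coefficients $\pm1$, such that for each tame $S$, with probability at least $1-k^{-4}$,*

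$$\Phi(S)=\sum_{s\in S\cap Z:\ s\text{ lies in a light group}}w(s).$$

The proof is in Appendix B. The cost is polylogarithmic even though the number of groups and the heavy load may both be polynomial in $k$. Subtracting $\Phi$ from the plain sum over $S\cap Z$ leaves a measurement of the heavy group alone, whichever group that is.

### 4.2 Trees, sketches and buckets

Set

$$L=\lceil k^{1/40}\rceil,\quad D=40q,\quad \gamma=\frac1{1600q},\quad g=k^\gamma,\quad B=\lceil k^{1+\gamma/10}\rceil,\quad c=\frac{40}{\gamma}.$$

Surplus label neurons can be deleted, so we work with $n=L^D\ge k^q$ labels. Each is a string $s=(s_1,\dots,s_D)\in[L]^D$.

Write $(x,x')$ for the inner product divided by the dimension. Choose sign vectors $\kappa(1),\dots,\kappa(L)$ of length $\lceil10g^2\ln n\rceil$ whose pairwise products $(\cdot,\cdot)$ have magnitude at most $1/g$. Also choose a sign vector $\kappa_*(s)$ for each label, of length $\lceil10L^2\ln n\rceil$, with pairwise products of magnitude at most $1/L$. Random vectors work, by Hoeffding's inequality. For $0\le j\le D$, put

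$$\alpha_j(s)=\mathbf 1^{\otimes j}\otimes\kappa(s_{j+1})\otimes\cdots\otimes\kappa(s_D)\otimes\kappa_*(s),$$

where the all-ones vector $\mathbf 1$ has the length of $\kappa(1)$. These sign vectors have a common length $\rho=\tilde O(g^{2D}L^2)=\tilde O(k^{1/10})$. Let $t=\lceil k^{1-19\gamma/20}/\rho\rceil$, so that

$$t\rho g\ge k^{1+\gamma/20},\qquad N_B:=t(D+1)\rho B=O(k^{2-17\gamma/20}).\tag{2}$$

**Trees.** For each $\theta\in[t]$, choose a map $\eta_\theta$ from labels to $[B]$. A *level-$j$ node* of forest $\theta$ is a class of labels with a common value of $(\eta_\theta(s),s_1,\dots,s_j)$. Nodes of different forests or levels count as distinct.

Let $r_\theta(i)$ be the level-0 node containing $i$. A *level-$j$ sibling* of $i$ is a level-$j$ node that lies in the level-$(j-1)$ node of $i$ and does not contain $i$. The siblings of $i$ in forest $\theta$ partition $r_\theta(i)\setminus\{i\}$, and there are at most $L$ of them per level.

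**Sketches.** The sketch of a level-$j$ node $\nu$ is $\sigma(\nu)=\sum_{s\in S\cap\nu}\alpha_j(s)$. If $\nu$ is a sibling of $i$, then $\omega_{i\nu}=(\kappa(i_j),\kappa(s_j))$ is the same for all $s\in\nu$. It satisfies

$$|\omega_{i\nu}|\le1/g,\qquad(\alpha_0(i),\alpha_0(s))=\omega_{i\nu}\,(\alpha_j(i),\alpha_j(s)).$$

Writing $j(\nu)$ for the level of $\nu$, we obtain in each forest the exact identity

$$l_i=\big(\alpha_0(i),\sigma(r_\theta(i))\big)-\sum_{\text{siblings }\nu}\omega_{i\nu}\,\big(\alpha_{j(\nu)}(i),\sigma(\nu)\big).\tag{3}$$

Each active label in a sibling contributes at most $1/(gL)$ in magnitude, so the light siblings contribute at most $Dc/g=o(1)$ in total. Below level 0, therefore, only heavy nodes need to be measured. Few nodes are heavy at once, so nodes can share neurons.

**Buckets.** For each forest $\theta$, level $j$ and coordinate $a\in[\rho]$, make a table of $B$ buckets. Each level-$j$ node $\nu$ of that forest is assigned a bucket $b(\nu,a)$ in the table. At level 0, distinct nodes receive distinct buckets. Define $y\in\mathbb Z^{N_B}$ by

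$$y_b=\sum_{\nu:\ b(\nu,a)=b}\sigma(\nu)_a .$$

Then $y=Al$ for a matrix $A$ with entries in $\{0,\pm1\}$. Each bucket $b$ receives a sieve $\Phi_b$, whose groups are the nodes in the bucket and whose signs are $w(s)=\alpha_j(s)_a$.

Averaging (3) over the forests suggests the readout vectors

$$u_i=\frac1{t\rho}\sum_{\theta,a}\alpha_0(i)_a\,e_{b(r_\theta(i),a)},\qquad v_i=\frac1{t\rho}\sum_{\nu,a}\omega_{i\nu}\,\alpha_{j(\nu)}(i)_a\,e_{b(\nu,a)}.$$

Here $e_b$ is a standard basis vector, and $\nu$ runs over the siblings of $i$ in all forests.

**Theorem 4.2.** *The forests, bucket assignments and sieves can be chosen so that, uniformly over all $S$ and $i$,*

$$l_i=\langle u_i-v_i,\,y\rangle+\langle v_i,\Phi\rangle+o(1),\tag{4}$$

*and*

$$\|v_i\|_\infty=\tilde O(k^{-1-\gamma/20}),\quad \|u_i-v_i\|_2=\tilde O(k^{-39/80}),\quad \|y\|_2+\|y-\Phi\|_1=\tilde O(k^{11/10}).\tag{5}$$

The proof is in Appendix C. A worst-case state can spoil $\tilde O(k)$ of the buckets that label $i$ reads. The factor $\omega_{i\nu}$ makes each of them cost only about $1/(t\rho g)$. We can therefore take $t\rho$ polynomially smaller than $k$, and this is where the saving comes from.

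## 5. Sign Neurons Supply the Linear Term

The term $\langle v_i,\Phi\rangle$ in (4) is already a combination of gates. The linear term is not, and covering the full range of every $y_b$ with thresholds would be too expensive. However, $\Phi$ is close to $y$ in $\ell_1$, so it is enough to quantize a smaller number of random projections of $y$.

**Lemma 5.1.** *Let $y=Al$, where $A$ has entries in $\{0,\pm1\}$, at most $k^2$ rows and $n=k^{O(1)}$ columns. Let $\Phi$ be any vector-valued function with $\|y\|_2+\|y-\Phi\|_1=\tilde O(k^{11/10})$ on all $k$-hot states. Let $z_1,\dots,z_n$ have Euclidean norm $\tilde O(k^{-39/80})$.*

*Then there are $\tilde O(k^{31/16})$ gates such that each $\langle z_i,y\rangle$ is, uniformly up to $o(1)$, a constant plus a linear combination of these gates and the entries of $\Phi$. The coefficients of the combination are $\tilde O(k^{-13/10})$.*

Appendix D proves this lemma and applies it with $z_i=u_i-v_i$ to obtain Theorem 3.1.

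Several ingredients of the construction are standard:

- Signed hash buckets and prefix hierarchies come from streaming algorithms (Charikar, Chen and Farach-Colton, 2002; Cormode and Muthukrishnan, 2005), as does testing with two moments that a set of values is constant (Ganguly, 2007).
- Merging several linear equations into one is familiar from threshold circuits (Hansen and Podolskii, 2010).
- Lemma 5.1 uses random projection (Johnson and Lindenstrauss, 1984) and dithered rounding (Gray and Stockham, 1993).

## 6. Coarse and Gaussian Synapses

The gates in a sieve have polynomially many distinct weights. The next theorem shows that this cannot be avoided.

**Theorem 6.1.** *Suppose a scaffold corrects one error and each row of $W_{HL}$ takes at most $R$ distinct values. Then*

$$R\,N_H\ \ge\ \min\left\{\frac{N_L-2}{8k},\ \frac{k^2}{128\ln^2(1+N_H)}\right\}.$$

*This also holds with arbitrary $\pm1$-valued activation functions in place of* $\operatorname{sgn}$.

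Take $N_L=k^q$ with $q\ge3$ fixed. For $R=2$, a superimposed code with each neuron repeated three times matches this bound up to a factor $O(\log^2k)$. Together, Theorems 3.1 and 6.1 show that $\Theta(\log k)$ bits per forward synapse are necessary and sufficient for an error-correcting scaffold to save a power of $k$.

High precision alone is not enough.

**Theorem 6.2.** *Let $N_L\ge k^6$ and $N_H\le10^{-4}k^2/\ln^2k$, and let $W_{HL}$ have independent standard normal entries. With probability $1-o(1)$ as $k\to\infty$, no choice of $W_{LH}$ gives a scaffold that corrects one error.*

In this range, then, $O(k)$ hidden neurons in MESH cannot give every state even a one-bit basin, under any learning rule for the return weights. Both theorems are proved in Appendix E.

## 7. Discussion

For polynomial-size label layers, a single layer of sign neurons makes all $k$-hot inputs linearly readable at a width that linear codes and disjunct matrices cannot reach. Among error-correcting scaffolds with enough labels, the gain needs forward weights that are fine-grained, and Gaussian weights do not provide it.

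The construction is asymptotic, and its logarithmic factors are far too large for practical networks. It concerns binary inputs and the scaffold alone. We do not claim the rank property that MESH uses for heteroassociation.

Two questions remain open. We do not know the optimal exponent for a given $q$. Our saving also shrinks as $1/q$, and we do not know whether some fixed power of $k$ can be saved for all $q$.

## References

- Acharya, J., Bhattacharyya, A., Kamath, P. Improved bounds for universal one-bit compressive sensing. arXiv:1705.00763, 2017.
- Alon, N. Problems and results in extremal combinatorics I. *Discrete Math.*, 2003.
- Bangachev, K., Bresler, G., Kogan, J., Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Charikar, M., Chen, K., Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Chaudhuri, R., Fiete, I. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.
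- Cormode, G., Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- Dubhashi, D., Ranjan, D. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.
- D'yachkov, A., Rykov, V. Bounds on the length of disjunctive codes. *Probl. Peredachi Inf.*, 1982.
- Ganguly, S. Counting distinct items over update streams. *Theor. Comput. Sci.*, 2007.
- Garg, N., Kleinberg, J., Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
- Gray, R., Stockham, T. Dithered quantizers. *IEEE Trans. Inf. Theory*, 1993.
- Hansen, K., Podolskii, V. Exact threshold circuits. *CCC*, 2010.
- Johnson, W., Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- Kautz, W., Singleton, R. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
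- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- Melkman, A., Guo, S., Ching, W.-K., Liu, P., Akutsu, T. On the compressive power of Boolean threshold autoencoders. arXiv:2004.09735, 2020.
- Sharma, S., Chandra, S., Fiete, I. Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold. *ICML*, 2022. arXiv:2202.00159.
- Wang, Z., Yin, H., Liu, L., Tong, H., Song, Y., Wong, G., See, S. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

## A. Appendix

Appendix B builds the sieve, and Appendix C analyzes the shared buckets. Appendix D supplies the linear term and assembles the scaffold. Appendix E proves the lower bounds and is independent of the others. In Appendices B–D, $k$ is sufficiently large and $J=\lceil2k\ln n\rceil$.

## B. Construction of the Sieve

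We prove Lemma 4.1. Write $X=S\cap Z$.

### B.1 Tests

A *test* is the indicator that $O(1)$ affine forms $E_1(l),\dots,E_r(l)$ all vanish, where the coefficients are integers of size $k^{O(1)}$. A product of $O(1)$ tests is a test.

For integers $0\le x_0<x_1\le k+1$, the product of a test with $\mathbb 1[x_0\le|X|<x_1]$ is a difference of two gates. To see this, choose an integer $K=k^{O(1)}$ larger than $k$ and than every $|E_j(l)|$. Put $f=|X|+\sum_{j=1}^rK^jE_j$.

If the test passes, then $f=|X|$. Otherwise the sum is a nonzero multiple of $K$, so $f\notin[0,k]$. The product therefore equals $\mathbb 1[f\ge x_0]-\mathbb 1[f\ge x_1]$.

It thus suffices to split the range of $|X|$ into $O(\log k)$ intervals and, on each, to compute the light sum by a signed sum of $\tilde O(1)$ tests.

### B.2 Addressing one active label

Let $m=\lceil\log_2n\rceil$. Give each member of $Z$ a name of $2m$ bits: first $m$ bits that identify its group, then $m$ bits that identify the label. Let $\pi_p(s)$ be the integer spelled by the first $p-1$ bits.

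Fix $Z'\subseteq Z$. For $s\in S\cap Z'$, let $N(p)$ count the members of $S\cap Z'$ that share their first $p$ bits with $s$. This function is nonincreasing, with $N(0)=|S\cap Z'|$ and $N(2m)=1$. Let $p_1<\dots<p_r$ be its *drops*, the positions where $N(p)<N(p-1)$, and put $p_0=0$. The *type* of $s$ in $Z'$ consists of $N$ and the bits $\beta_1,\dots,\beta_r$ of $s$ at the drops.

**Claim.** *For each type with $O(1)$ drops, there are a test and a set $I$, both independent of $S$, such that the test passes exactly when some $s\in S\cap Z'$ has that type. In that case $S\cap I=\{s\}$.*

*Proof.* Let $Z_j$ consist of the members of $Z'$ with bits $\beta_1,\dots,\beta_j$ at positions $p_1,\dots,p_j$, and let $I=Z_r$. The test consists of the following equations, all affine in $l$:

$$|S\cap Z_j|=N(p_j)\qquad(0\le j\le r),$$

$$\sum_{s'\in S\cap Z_j}\pi_{p_{j+1}}(s')^e=N(p_j)\sum_{s'\in S\cap I}\pi_{p_{j+1}}(s')^e\qquad(0\le j<r,\ e=1,2).$$

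Suppose $s$ has the given type. We show by induction that $S\cap Z_j$ consists of the members of $S\cap Z'$ sharing their first $p_j$ bits with $s$. This is clear for $j=0$. Since $N$ has no drop strictly between $p_j$ and $p_{j+1}$, these labels share their first $p_{j+1}-1$ bits with $s$. This gives both the inductive step and the equations.

Conversely, suppose the equations hold. Then $S\cap I=\{s\}$ for some $s$, and the two moment equations give

$$\sum_{s'\in S\cap Z_j}\big(\pi_{p_{j+1}}(s')-\pi_{p_{j+1}}(s)\big)^2=0.$$

So for $p_j\le p<p_{j+1}$, the members of $S\cap Z'$ sharing $p$ bits with $s$ are exactly those of $S\cap Z_j$. For $p\ge p_r$, only $s$ remains. Hence $s$ has the given type. ∎

When the test passes, any function $\phi(s)$ of the addressed label equals the linear form $\sum_{s'\in I}\phi(s')l_{s'}$. We may therefore use $\phi(s)$ in further equations. In particular, appending the equation $w(s)=1$ or $w(s)=-1$ expresses $w(s)$ times the test as a difference of two tests.

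### B.3 Small total load

Let $\tau$ be a power of two of order $\log^2k$, and suppose $|X|<\tau$. Take $Z'=Z$. An active label lies in a light group exactly when $N(m)\le c$.

If $S$ is tame, such a label has fewer than $c$ drops among the first $m$ positions, because each of them removes a whole occupied group. It also has fewer than $c$ later drops.

Sum $w(s)$ times the test over all types with $N(0)<\tau$, $N(m)\le c$ and at most $2c$ drops. There are $(m\tau)^{O(1)}=\tilde O(1)$ such types, and the result is exactly the light sum.

### B.4 Large total load

Suppose $x_0\le|X|<\min(2x_0,k+1)$, where $x_0\ge\tau$ is a power of two. A tame $S$ then has exactly one heavy group $\nu^*$ and fewer than $c^2$ active labels in light groups.

Draw disjoint sets $Y_1,\dots,Y_{2c^2+1}\subseteq Z$. Each label independently joins at most one of them, and joins each given one with probability $\tau/((2c^2+1)x_0)$. By Chernoff's bound, with probability $1-e^{-\Omega(\log^2k)}\ge1-k^{-4}$ we have $1\le|X\cap Y_d|\le\tau$ for every $d$. Assume this. By disjointness, $X\cap Y_d\subseteq\nu^*$ for a majority of the indices $d$.

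For $p\le m$ and $\beta\in\{0,1\}$, let $Z_{p,\beta}$ consist of the members of $Z$ whose $p$-th bit is $\beta$. We have $|S\cap Z_{p,\beta}|\le c^2$ exactly when $\beta$ differs from the $p$-th bit of $\nu^*$. So the types in $Z_{p,\beta}$ with $N(0)\le c^2$ address only labels in light groups. Each such active label $s$ is addressed once for every position $p$ at which its group's name differs from that of $\nu^*$.

To count $s$ once, we keep only the first such position, which is characterized by $\pi_p(s)=\pi_p(\nu^*)$. Define

$$A_d=\sum_{x=1}^{\tau}\mathbb 1\Big[\,|X\cap Y_d|=x\ \text{ and }\sum_{s'\in X\cap Y_d}\pi_p(s')=x\,\pi_p(s)\Big]\in\{0,1\}.$$

This is a sum of $\tau$ tests. It equals $\mathbb 1[\pi_p(s)=\pi_p(\nu^*)]$ whenever $X\cap Y_d\subseteq\nu^*$, so the majority of the $A_d$ is the required indicator.

The majority of $2c^2+1$ bits is a fixed polynomial with integer coefficients. It therefore expands into a signed sum of $\tau^{O(1)}$ tests. Multiply it by $w(s)$ and by the test for the type, and sum over $p$, $\beta$ and the types with $N(0)\le c^2$. This gives the light sum with $\tilde O(1)$ tests and proves Lemma 4.1. ∎

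## C. Analysis of the Shared Buckets

We prove Theorem 4.2. Choose the maps $\eta_\theta$ independently and uniformly. Next, choose the buckets $b(\nu,a)$ at levels $j\ge1$ independently and uniformly within their tables. Finally, choose the sieves independently.

Split $y=y^{\rm heavy}+y^{\rm light}$ according to the nodes that contribute. Call a bucket *crowded* if it holds more than $c$ occupied nodes.

### C.1 Four properties of the random choice

With probability $1-o(1)$, the following hold for all $S$ and $i$.

**(a)** At each level, the heavy nodes of all forests have total load at most $J$.

**(b)** The numbers of occupied nodes in the crowded buckets sum to at most $J$.

**(c)** There are at most $J$ buckets $b$ for which $S$ is tame and $\Phi_b\ne y_b^{\rm light}$.

**(d)** For every node $\nu'$ of level at least 1, there are at most $\ln k$ pairs $(\nu,a)$ such that $\nu\ne\nu'$ is a sibling of $i$ and $b(\nu,a)=b(\nu',a)$.

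To prove these, throw at most $k$ balls independently into $B$ bins, and let $\lambda=k/B$. Then $\lambda^c\le k^{-4}$. The occupancy $O$ of one bin satisfies $\Pr[O=r]\le\lambda^r/r!$, so

$$\mathbb E\,e^{O\,\mathbb 1[O>c]}\le1+\sum_{r>c}\frac{(e\lambda)^r}{r!}\le1+16k^{-4}.$$

Occupancies are negatively associated (Dubhashi and Ranjan, 1998). Hence the expectation of a product of nonnegative nondecreasing functions, one for each bin, is at most the product of the expectations.

Now take independent experiments of this kind with at most $k^2$ bins in all. Let $Y$ count the balls in bins of occupancy above $c$. Then $\mathbb Ee^Y\le2$, so $\Pr[Y>J]\le2n^{-2k}$. This survives a union bound over the at most $n^k$ states.

Taking the active labels as balls gives (a) at level 0. The other levels follow, because every heavy node lies inside a heavy level-0 node. Taking the occupied nodes as balls gives (b). The count in (c) is a sum of at most $k^2$ independent indicators of mean at most $k^{-4}$, so the same bound applies.

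For (d), condition on the buckets of $\nu'$. The count is dominated by a $\operatorname{Binomial}(\rho L,1/B)$ variable, whose mean is below $k^{-1/2}$. It exceeds $\ln k$ with probability at most $k^{-(\ln k)/2}$, and there are only $k^{O(1)}$ pairs $(i,\nu')$.

### C.2 Errors of the sieves

Fix a choice satisfying (a)–(d), and put $\varepsilon_b=|\Phi_b-y_b^{\rm light}|$. We always have $|\Phi_b|=\tilde O(1)$, and $|y_b^{\rm light}|$ is at most $c$ times the number of occupied nodes in $b$.

Call a bucket *double* if it is not crowded and holds at least two heavy nodes. If a bucket is neither crowded nor double, then $S$ is tame for it. So (b) and (c) give

$$\sum_{b\text{ not double}}\varepsilon_b=\tilde O(k),\qquad \varepsilon_b=\tilde O(1)\ \text{ for double }b.\tag{6}$$

### C.3 The readout

By (d), a bucket holds at most $1+\ln k$ siblings of $i$. Together with (2), this gives

$$\|v_i\|_\infty\le\frac{1+\ln k}{t\rho g}=\tilde O(k^{-1-\gamma/20}).$$

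A *collision* is a triple $(\nu,a,\nu')$ in which $\nu$ is a sibling of $i$, the node $\nu'\ne\nu$ is heavy, and $b(\nu,a)=b(\nu',a)$. By (a) and (d), the loads of $\nu'$, summed over all collisions, total at most $DJ\ln k$.

Level-0 buckets are not shared, so $\langle u_i,y\rangle$ is the average over forests of the first term of (3). Likewise, $\langle v_i,y^{\rm heavy}\rangle$ is the average of the heavy-sibling part of the sum in (3), plus the contribution of collisions. That contribution has magnitude at most $DJ\ln k/(t\rho g)=o(1)$. The light siblings contribute at most $Dc/g$ to (3), so

$$l_i=\langle u_i,y\rangle-\langle v_i,y^{\rm heavy}\rangle+o(1).\tag{7}$$

Every double bucket in the support of $v_i$ yields a collision, so there are $\tilde O(k)$ such buckets. By (6),

$$|\langle v_i,\Phi-y^{\rm light}\rangle|\le\tilde O(k)\,\|v_i\|_\infty=o(1).$$

Substituting $y^{\rm heavy}=y-y^{\rm light}$ into (7) now proves (4).

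### C.4 The norms

We have $\|u_i\|_2^2=1/(t\rho)\le L/k$ and $\|v_i\|_1\le DL/g$. Hence $\|v_i\|_2^2\le\|v_i\|_1\|v_i\|_\infty=\tilde O(L/k)$, and $\|u_i-v_i\|_2=\tilde O(k^{-39/80})$.

By (a), both $\|y^{\rm heavy}\|_1$ and the total number of double buckets are at most $\rho(D+1)J$. With (6), this gives

$$\|y-\Phi\|_1=\tilde O(\rho k)=\tilde O(k^{11/10}).$$

Finally, $\|y\|_2\le\|\Phi\|_2+\|y-\Phi\|_1$ and $\|\Phi\|_2=\tilde O(\sqrt{N_B})=\tilde O(k)$. This proves (5). ∎

## D. Completing the Scaffold

### D.1 Proof of Lemma 5.1

Let $\Lambda=\tilde O(k^{11/10})$ bound $\|y\|_2$ and $\|y-\Phi\|_1$, and let $\zeta=\tilde O(k^{-39/80})$ bound every $\|z_i\|_2$. Set

$$M=\lceil k^{13/8}\rceil,\qquad\Delta=\lceil k^{63/80}\rceil,\qquad\Theta=\lceil3\Lambda\ln k\rceil.$$

Draw independent uniform sign vectors $\xi_1,\dots,\xi_M$, and define

$$\beta_{ir}=\langle\xi_r,z_i\rangle,\qquad z_i'=z_i-\frac1M\sum_r\beta_{ir}\xi_r,\qquad x_r=\langle\xi_r,y\rangle.$$

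Entry $b$ of $z_i'$ equals $-M^{-1}\sum_r\sum_{b'\ne b}\xi_{rb}\xi_{rb'}z_{ib'}$, which is a weighted sum of independent signs. By Hoeffding's inequality, with probability $1-o(1)$, for all $i$ and $r$,

$$|\beta_{ir}|\le\zeta\ln k,\qquad\|z_i'\|_\infty\le\frac{\zeta\ln k}{\sqrt M}=\tilde O(k^{-13/10}).$$

Let $\bar x_r$ be the integer $x_r$ clipped to $[-\Theta,\Theta]$. Draw independent uniform offsets $d_r\in\{0,\dots,\Delta-1\}$, and put $Q_r=\Delta\lfloor(\bar x_r+d_r)/\Delta\rfloor$. Our estimate of $\langle z_i,y\rangle$ is

$$G_i=\frac1M\sum_r\beta_{ir}Q_r+\langle z_i',\Phi\rangle.$$

Its error splits into three terms:

$$G_i-\langle z_i,y\rangle=\langle z_i',\Phi-y\rangle+\frac1M\sum_r\beta_{ir}(\bar x_r-x_r)+\frac1M\sum_r\beta_{ir}(Q_r-\bar x_r).$$

*Projection.* The first term has magnitude at most $\|z_i'\|_\infty\Lambda=\tilde O(k^{-1/5})$.

*Clipping.* For fixed $S$ we have $\mathbb Ee^{|x_r|/\Lambda}\le2e^{1/2}$. Therefore

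$$\mathbb E\,e^{|x_r-\bar x_r|/\Lambda}\le1+2e^{1/2}e^{-\Theta/\Lambda}\le1+4k^{-3}.$$

It follows that $\sum_r|x_r-\bar x_r|\le\Lambda J$, except with probability $2e^{-J}$. After a union bound over $S$, the second term is $\tilde O(\zeta\Lambda k/M)=\tilde O(k^{-1/80})$.

*Rounding.* Fix vectors $\xi_r$ with the properties above. For fixed $S$, the variables $Q_r-\bar x_r$ are independent, have mean zero, and are bounded by $\Delta$. By Hoeffding's inequality, except with probability $2e^{-J}$, the third term has magnitude at most

$$\zeta\Delta\,(\ln k)\sqrt{2J/M}=\tilde O(k^{-1/80}).$$

A union bound covers all pairs $(S,i)$.

Each $Q_r$ is a nondecreasing function of the integer linear form $x_r$, with at most $2\Theta/\Delta+1$ jumps, each of height $\Delta$. It is therefore a constant plus $\Delta$ times a sum of that many gates. In total there are $\tilde O(k^{13/8+11/10-63/80})=\tilde O(k^{31/16})$ gates. Their coefficients in $G_i$ are $\beta_{ir}\Delta/M=\tilde O(k^{-53/40})$, which is within the stated bound. ∎

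### D.2 Proof of Theorem 3.1

Apply Lemma 5.1 with $z_i=u_i-v_i$, substitute the result into (4), and expand each sieve into its gates. By (2), the number of gates is

$$N=\tilde O(N_B+k^{31/16})=\tilde O(k^{2-17\gamma/20}).$$

We may assume $N\ge k^{3/2}$ by adding unused gates. Up to $o(1)$, each $l_i$ is now a constant plus a combination of these gates with coefficients $o(1/k)$, uniformly in $i$ and $S$.

On $k$-hot inputs, every gate is an affine function of one sign neuron without bias:

$$2\cdot\mathbb 1[\langle w,l\rangle\ge\vartheta]-1=\operatorname{sgn}\big\langle2kw-(2\vartheta-1)\mathbf 1,\ l\big\rangle.$$

After this substitution, the constant term for label $i$ has magnitude at most $2+o(N/k)$, because the whole expression is $l_i+o(1)$. Spread this constant evenly over $N$ further neurons that are always $+1$.

Next, round all return weights to multiples of $k^{-2}$. This changes each output by at most $2N/k^2=o(1)$. We now have

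$$N_H=2N\le k^{2-4\gamma/5}=k^{2-1/(2000q)},$$

every return weight is $o(1/k)$, and $\|W_{LH}h-l\|_\infty=o(1)$ for every state.

Flipping $k$ hidden bits changes each output by $o(1)$, so $k$ errors are corrected. Under independent flips at rate $p$, output $i$ has mean $(1-2p)l_i+o(1)$, and its squared weights sum to at most $k^{-1/(2000q)}$. Hoeffding's inequality and a union bound over the $k^{O(1)}$ labels give recovery with probability $1-o(1)$.

Finally, multiplying $W_{LH}$ by $k^2$ makes it an integer matrix and does not affect Top-$k$. ∎

## E. Lower Bounds

For both theorems we construct two random states, one containing a label $i$ and the other containing a label $i'$, that no single hidden neuron can tell apart on average. The first step is a trace bound in the spirit of Alon (2003).

### E.1 Two random states

Let $U\subseteq\mathbb R^{N_L}$ be a subspace of dimension at most $d$ that contains $\mathbf 1$. Suppose at least $8dk+2$ labels are available. Say that a set $X$ *imitates* a label $i\notin X$ if some vector $v$ supported on $X$ satisfies $\|v\|_2\le1$ and $e_i-v\perp U$.

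Take any $8d+1$ labels, and let $\Pi$ be the orthogonal projection onto the restriction of $U$ to them. Its trace is at most $d$, so fewer than $2d$ diagonal entries exceed $1/2$. If $\Pi_{ii}\le1/2$, the other $8d$ labels imitate $i$ through

$$v=\frac{\Pi e_i-\Pi_{ii}e_i}{1-\Pi_{ii}},\qquad e_i-v=\frac{e_i-\Pi e_i}{1-\Pi_{ii}},\qquad\|v\|_2^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le1.$$

Choose labels $i,i'$ and sets $X_1,\dots,X_k$ of size $8d$, all disjoint, uniformly at random. Each $X_r$ imitates both labels with probability at least $1/2$. So we can fix a choice in which, after renumbering, $X_1,\dots,X_{\lceil k/2\rceil}$ do so, through vectors $v_r$ and $v_r'$.

The entries of each of these vectors sum to 1, because $\mathbf 1\in U$. Put $C_r=\|v_r\|_1+\|v_r'\|_1\le2\sqrt{8d}$. With absolute values taken entrywise, the following are probability distributions on labels:

$$\mu_r^0=\frac{|v_r|+|v_r'|}{C_r},\qquad\mu_r^+=\mu_r^0+\frac{e_i-v_r}{C_r},\qquad\mu_r^-=\mu_r^0+\frac{e_{i'}-v_r'}{C_r}.$$

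Every function in $U$ has the same mean under all three.

Let $T$ be a set of $\lfloor k/2\rfloor$ labels that avoids $i$, $i'$ and $X_1,\dots,X_{\lceil k/2\rceil}$. Form $S^+$ by adding to $T$ one label $s_r$ for each $r\le\lceil k/2\rceil$ in turn. Draw $s_r$ from $\mu_r^+$ if $i$ has not yet appeared, and from $\mu_r^0$ otherwise. Then $S^+$ has exactly $k$ distinct members and never contains $i'$. It misses $i$ with probability at most

$$\epsilon=\exp\!\big(-k/(4\sqrt{8d})\big).$$

Form $S^-$ in the same way, using $\mu_r^-$ and $i'$.

Now suppose the scaffold corrects one error. Let $f$ be row $i$ minus row $i'$ of $W_{LH}$, scaled so that $\|f\|_1=N_H$. If $S$ contains $i$ but not $i'$, then $\langle f,h(S)\rangle>0$. The positive terms $f_jh_j$ then sum to more than $N_H/2$, so one of them exceeds $1/2$. Flipping that bit leaves the sum positive, so $\langle f,h(S)\rangle>1$.

Symmetrically, $\langle f,h(S)\rangle<-1$ if $S$ contains $i'$ but not $i$. Since $|\langle f,h\rangle|\le N_H$ always,

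$$N_H\,\big\|\mathbb Eh(S^+)-\mathbb Eh(S^-)\big\|_\infty\ \ge\ \big\langle f,\ \mathbb Eh(S^+)-\mathbb Eh(S^-)\big\rangle\ \ge\ 2-2(1+N_H)\,\epsilon.\tag{8}$$

### E.2 Proof of Theorem 6.1

Let $d=RN_H$. We may assume $N_L\ge8dk+2$, since otherwise the bound holds. Let $U$ be spanned by the indicators of the level sets of the rows of $W_{HL}$.

Fix a row $w$. The weight $w(s_r)$ has the same law under $\mu_r^0$, $\mu_r^+$ and $\mu_r^-$. Its conditional law given the earlier draws is therefore always this common law. So the neuron's total input has the same distribution under $S^+$ and $S^-$, and the left side of (8) vanishes for any activation function.

Thus $(1+N_H)\epsilon\ge1$, which rearranges to $d\ge k^2/(128\ln^2(1+N_H))$. ∎

### E.3 Proof of Theorem 6.2

Reserve the first $k^3$ labels for $i$, $i'$ and the sets $X_r$. Among the other labels, fix $k^5$ disjoint sets of size $k'=\lfloor k/2\rfloor$. Let $T$ be a uniformly random one of these sets, independent of the draws $s_r$. Put $\psi(x)=\operatorname{erf}(x/\sqrt{2k'})$.

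The empirical distribution function of $m$ independent samples deviates from the true one by more than $\delta$ somewhere with probability at most $2e^{-2m\delta^2}$ (Massart, 1990). Hence, with probability $1-o(1)$, every row $w$ of $W_{HL}$ satisfies

$$\sup_{x\in\mathbb R}\Big|\,\mathbb E_T\operatorname{sgn}\Big(x+\sum_{s\in T}w(s)\Big)-\psi(x)\Big|\le k^{-2}.\tag{9}$$

With probability $1-o(1)$, all weights on the reserved labels also have magnitude at most $\ln k$. Fix a matrix with both properties.

Let $U$ be spanned by the entrywise powers $0,1,\dots,6$ of its rows, and take $d=7N_H$. Then $8dk+2\le k^3$ for large $k$, so Appendix E.1 applies. For each row $w$, the first six moments of $w(s_r)$ agree under $\mu_r^0$, $\mu_r^+$ and $\mu_r^-$.

We now use Lindeberg's replacement argument. Let hybrid $r$ follow the rule for $S^+$ during the first $r$ draws and use the distributions $\mu^0$ afterwards. Hybrids $r-1$ and $r$ differ only in the conditional law of $s_r$. In both, the later draws are independent of the first $r$.

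The seventh derivative of $\psi$ is uniformly $O(k^{-7/2})$. By Taylor's theorem, $\mathbb E\,\psi\big(\sum_r w(s_r)\big)$ changes by $O(k^{-7/2}\ln^7k)$ between consecutive hybrids. The same holds for $S^-$, and the two chains have the same hybrid 0. Summing these changes and using (9), we get

$$\|\mathbb Eh(S^+)-\mathbb Eh(S^-)\|_\infty\le2k^{-2}+O(k^{-5/2}\ln^7k).$$

The left side of (8) is therefore $o(1)$. On the other hand, $N_H\le10^{-4}k^2/\ln^2k$ gives $\epsilon\le k^{-3}$, so the right side is $2-o(1)$. Hence no $W_{LH}$ gives a scaffold that corrects one error. ∎
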